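# Sum-Difference Inequalities for Operator-Valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift-invariant kernel can be built from a spectral measure by the Fourier transform or by its inverse. For scalar kernels, the two choices give Gram matrices with the same eigenvalues. We ask how different the eigenvalues can be for operator-valued kernels. This question contains the comparison of sumsets with difference sets, and we show that Ruzsa's inequalities extend to it. For integrable kernels on $\mathbb R^d$, a rank $r$ becomes at most $r^{3/2}$. For every matrix-valued kernel, the von Neumann entropy changes by a factor of at most $22/15$. The latter bound comes from a triangle inequality for the partial transpose of arbitrary separable matrices. We also prove that the effective dimension changes by a factor of at most $p$ for $p$ outputs, $N/2$ for $N$ points, and $2^d$ on a convex body of $\mathbb R^d$. The first two constants are optimal, and the third is optimal up to a factor $\sqrt{2d+2}$.

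**Keywords:** Operator-Valued Kernel, Effective Dimension, Ruzsa Inequality, Partial Transpose

## 1. Introduction

This paper compares a shift-invariant Operator-Valued Kernel (OVK) $K(x,z)=K_0(x-z)$ with its *reversal* $\check K(x,z)=K_0(z-x)$. Reversal exchanges the Fourier transform with its inverse in Bochner's theorem. Equivalently, it changes the sign of every frequency in a Fourier feature map.

The question comes from the construction of Operator-valued Random Fourier Features (ORFF) by Brault and d'Alché-Buc. They remark that the choice between the two transforms is significant for OVKs. Their Lemma 16 then removes the choice, by asserting that integrable signatures are even. This is true of the decomposable, curl-free and divergence-free kernels that they use. It can fail when one output is a delayed copy of another (Example 1).

One may still hope that the choice is harmless, in the sense that $K$ and $\check K$ need equally many features and are equally hard to learn on the same data. This holds for every scalar kernel, even or not. It fails for OVKs, and we study by how much.

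### 1.1 Outline and contributions

In Section 2 we recall the setting and earlier work, and show that sumsets are a special case.

In Section 3 we compare ranks, approximate ranks and entropies, with bounds that depend neither on the sample size nor on the output dimension. The best general comparisons we know of have exponent $2$. We obtain $3/2$ for ranks and $22/15$ for entropies.

In Section 4 we bound the ratio of the effective dimensions and construct kernels that approach the bounds.

Section 5 draws two consequences for learning, and Section 6 concludes. The proofs are in Appendix B.

## 2. Background

Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal X$ | A second countable locally compact Abelian group, written additively |
| $\mathcal Y$, $p$ | A separable Hilbert space (complexified if real), and its dimension |
| $\mu$, $\check\mu$ | A probability measure on $\mathcal X$ (the design), and its image under $x\mapsto-x$ |
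| $\bar v$, $\bar M$ | Entrywise complex conjugates |
| $\preceq$, $\lVert M\rVert_2$ | The Loewner order and the Hilbert–Schmidt norm |
| $\operatorname{Tr}_{\mathcal A}$ | The partial trace over the tensor factor $\mathcal A$ |
| $H(M)$ | The Shannon entropy of the eigenvalues of $M/\operatorname{Tr}M$ |

### 2.1 Shift-invariant kernels and their reversal

Throughout, $K$ is a shift-invariant $\mathcal Y$-Mercer kernel, and $K_0(0)$ is nonzero and trace class. Translations act unitarily on the reproducing kernel Hilbert space, so
$$K(x,z)=\Phi_x^*\Phi_z,\qquad \Phi_x=U_x\Phi,$$
where $U$ is a strongly continuous unitary representation of $\mathcal X$ and $\Phi$ is Hilbert–Schmidt. Conversely, every such pair $(U,\Phi)$ defines a kernel.

If $p<\infty$, the operator-valued Bochner theorem (Carmeli et al., 2010) gives
$$K_0(\delta)=\int\overline{(\delta,\omega)}\,A(\omega)\,d\rho(\omega),\qquad A(\omega)\succeq0, \tag{1}$$
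where $(\cdot,\omega)$ ranges over the characters of $\mathcal X$. If $K_0$ is integrable on $\mathbb R^d$, then $\rho$ can be taken to be the Lebesgue measure.

**Definition 1.** *We write $T$ and $\check T$ for the integral operators of $K$ and $\check K$ on $L^2(\mu;\mathcal Y)$, and $r$ and $\check r$ for their ranks. For $\lambda>0$, their effective dimensions are*
$$\mathcal N(\lambda)=\operatorname{Tr}\,[T(T+\lambda)^{-1}],\qquad \check{\mathcal N}(\lambda)=\operatorname{Tr}\,[\check T(\check T+\lambda)^{-1}].$$

For a finite measure $\nu$, put $C_\nu=\int\Phi_x\Phi_x^*\,d\nu(x)$. The nonzero eigenvalues of $T$ are those of $C_\mu$, and the nonzero eigenvalues of $\check T$ are those of $C_{\check\mu}$. The rank is the smallest dimension of a feature map that is exact on the data. The effective dimension governs the rates of ridge regression (Caponnetto and De Vito, 2007).

The feature maps of Minh (2016) also use an even signature. More recent analyses of vector-valued random features (Lanthaler and Nelsen, 2023; Nguyen and Mücke, 2026) study learning with one fixed kernel. Signatures that are not even are well known in spatial statistics as asymmetric cross-covariances (Yarger et al., 2023; Yarger, 2026). We know of no work on the size of the discrepancy between the spectra of $T$ and $\check T$.

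### 2.2 Sums and differences

**Example 1 (Delay kernel).** Let $\mathcal X$ be discrete, and let $w$ be a probability measure with finite support $S\subset\mathcal X$. Take $\mathcal Y=\mathbb R^S$ and $\Phi_xe_s=\sqrt{w_s}\,e_{s+x}\in\ell^2(\mathcal X)$. Then $C_\mu$ and $C_{\check\mu}$ are diagonal, with entries $w*\mu$ and $w*\check\mu$. If $\mu$ has finite support $X$, then
$$r=|S+X|,\qquad \check r=|S-X|.$$
For $S=X=\{0,1,3\}\subset\mathbb Z$, the ranks are $6$ and $7$.

When $S,X\subset\mathbb Z$, the signature $K_0(\delta)_{ss'}=\sqrt{w_sw_{s'}}\,(1-|s+\delta-s'|)_+$ on $\mathbb R$ has the same Gram matrices. It is real, continuous and integrable, and it is not even if $|S|\ge2$.

In this diagonal case the following bounds are classical.

**Theorem 2 (Ruzsa, 1996, 2009; Tao, 2010).** *Finite subsets of an Abelian group satisfy $|S-X|\le|S+X|^{3/2}$. The Shannon entropies of independent, finitely supported random elements satisfy*
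$$H(\xi-\eta)+H(\zeta)\le H(\xi+\zeta)+H(\eta+\zeta),$$
$$H(\xi-\eta)\le3H(\xi+\eta)-H(\xi)-H(\eta).$$

Lecouvey (2014) extended Plünnecke's inequality from sums of sets to products of subspaces, using the method of Petridis (2012). Bu et al. (2024) study a Ruzsa divergence for quantum convolution, which is a different operation from ours.

### 2.3 Separable matrices

Let $\mathcal A,\mathcal B$ be finite-dimensional complex coordinate spaces. A matrix on $\mathcal A\otimes\mathcal B$ is *separable* if it is a positive multiple of $\mathbf E\,aa^*\otimes bb^*$ for some random unit vectors $a,b$, not necessarily independent. This is the meaning of the word in quantum information, and it should not be confused with decomposability of a kernel. The *partial transpose* is obtained by replacing $b$ with $\bar b$ (Peres, 1996).

**Proposition 3.** *If $p<\infty$ and $\mu=\sum_{i=1}^N\mu_i\delta_{x_i}$, then $T$ is separable and $\check T$ is its partial transpose.*

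Indeed, (1) gives $T=\int A(\omega)\otimes b_\omega b_\omega^*\,d\rho(\omega)$ with $b_\omega=(\sqrt{\mu_i}\,\overline{(x_i,\omega)})_i$, and reversal conjugates $b_\omega$.

The partial traces of a separable matrix have rank and entropy no larger than the matrix itself (Nielsen and Kempe, 2001). Partial transposition preserves their spectra. Hence
$$\check r\le r^2,\qquad H(\check T)\le2H(T). \tag{2}$$
To our knowledge, no better exponent was available.

## 3. Main contribution: sum-difference inequalities

In this section $p<\infty$, and $\mu$ is supported on exactly $N$ points. Reversal is an involution, so every bound also holds with $K$ and $\check K$ exchanged.

### 3.1 Exact and approximate feature maps

We begin with the integrable kernels for which ORFF were constructed.

**Theorem 4 (Ranks).** *Let $K_0$ be integrable on $\mathbb R^d$, and let $p_0=\operatorname{rank}K_0(0)$. Then*
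$$\check r\le\frac{r^3}{Np_0}\qquad\text{and}\qquad\check r\le r^{3/2}.$$

By Example 1, this contains Ruzsa's inequality for sets of integers. It is false for general separable matrices. Take $a=b$ proportional to $(1,z,\dots,z^n)$, with $z$ uniform in a complex disc. Then $r=2n+1$ and $\check r=(n+1)^2$, so the rank exponent in (2) is attained.

The next theorem shows that such an excess of rank can only come from eigenvalues of small total mass. It applies on every group and to every spectral measure, including the discrete measure of an ORFF realization.

**Theorem 5 (Approximate ranks).** *If $T$ is a separable matrix of rank $r$ and $\check T$ is its partial transpose, then*
$$\big(\operatorname{Tr}\check T^{1/2}\big)^2\le r^{3/2}\operatorname{Tr}\check T .$$
*In particular, $\lceil r^{3/2}/(4\epsilon)\rceil$ features capture a fraction $1-\epsilon$ of the trace of $\check T$.*

### 3.2 Entropy

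For Gram matrices of full rank, $e^{H(T)}$ is a standard substitute for the rank (see Bach, 2023, on kernel entropies). For a random unit vector $v$, write $H(v)=H(\mathbf E\,vv^*)$.

**Theorem 6 (Triangle inequality).** *Let $a,b,c$ be random unit vectors in finite-dimensional complex spaces, with any joint distribution. Then*
$$H(a\otimes\bar b)+H(c)\le H(a\otimes c)+H(b\otimes c).$$

Without the conjugation, this would follow from strong subadditivity and monotonicity (Appendix A). With it, the theorem contains the first entropy inequality of Theorem 2. To see this, draw a Haar-distributed character $\omega$, put $a=(\sqrt{\Pr(\xi=s)}\,(s,\omega))_s$, and build $b$ and $c$ from $\eta$ and $\zeta$ with the same $\omega$.

The classical proof uses the joint law of $\xi+\zeta$ and $\eta+\zeta$, which has no direct counterpart here. We instead contract two copies of $c$ against each other, and show that this places $a\otimes\bar b$ close to a small ellipsoid.

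**Corollary 7 (Sum-difference inequality).** *Let $G$ be the integral operator on $L^2(\mu)$ of the scalar kernel $\operatorname{Tr}K$. Then*
$$H(\check T)\le3H(T)-H(K_0(0))-H(G)$$
*and*
$$\tfrac{15}{22}\,H(T)\le H(\check T)\le\tfrac{22}{15}\,H(T).$$
*Both statements hold for every separable matrix $T$, with its two partial traces in place of $K_0(0)$ and $G$.*

The first statement and subadditivity give the factor $3/2$. The further step to $22/15$ is a linear combination of inequalities between iterated products. We recall, without being able to give a reference, that similar combinations have recently given exponents slightly below $3/2$ for finite sets. We claim no priority for this step in the diagonal case.

## 4. Main contribution: sharp bounds on the effective dimension

We return to general $\mathcal Y$ and $\mu$.

**Theorem 8.** *For every kernel and every $\lambda>0$, the ratio $\check{\mathcal N}(\lambda)/\mathcal N(\lambda)$ is at most:*

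1. *$p$, for any design;*
2. *$N/2$, if $\mu$ is uniform on $N\ge2$ points;*
3. *$|X+X|/|X|$, if $\mu$ is uniform on $X$. Here either $X$ is finite and $|\cdot|$ is cardinality, or $X$ is compact with positive Haar measure $|X|$.*

*In particular, the ratio is at most $2^d$ on a convex body of $\mathbb R^d$.*

The same bounds hold for the information gain, since $\log\det(I+T/\lambda)=\int_\lambda^\infty\mathcal N(s)\,ds/s$.

**Theorem 9 (Sharpness).** *Consider the supremum of $\check{\mathcal N}(\lambda)/\mathcal N(\lambda)$ over $\lambda>0$ and over real matrix-valued kernels with compactly supported signature.*

1. *For fixed $p$, over finite uniform designs in the lattices $\mathbb Z^n$, it equals $p$.*
2. *For the uniform design on the $N\ge2$ vertices of a simplex of $\mathbb R^{N-1}$, it equals $N/2$.*
3. *For the uniform design on a solid simplex of $\mathbb R^d$, it is at least*
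$$\binom d{\lceil d/2\rceil}\ge\frac{2^d}{\sqrt{2d+2}}.$$

On a ball or a cube, $\check\mu$ is a translate of $\mu$ and the ratio equals $1$. On a simplex it can be exponential in the dimension.

The effect also exceeds its geometric analogue. For convex bodies, the best constant in $|S-X|\le\kappa|S+X|$ is $\kappa=2^{-d}\binom{2d}{d}$ (see Fradelizi et al., 2024). In the plane this is $3/2$, whereas kernels on a triangle approach $2$. Our construction uses reciprocals of affine functions in general position. The number $\binom dj$ arises as the degree of a reciprocal linear space (Proudfoot and Speyer, 2006).

## 5. Learning with a kernel that is not even

### 5.1 Cosine estimators

The convergence analysis of ORFF uses the estimator $\frac1D\sum_{j}\operatorname{Re}(\delta,\omega_j)\,A(\omega_j)$. Its mean is the signature of $(K+\check K)/2$. By monotonicity and Lemma 11 below, the effective dimension $\mathcal N_{\rm sym}$ of this kernel satisfies
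$$\tfrac12\max(\mathcal N,\check{\mathcal N})\le\mathcal N_{\rm sym}\le\mathcal N+\check{\mathcal N}.$$
Up to a factor of two, Theorems 8 and 9 therefore also describe the cost of discarding the odd part of a signature.

### 5.2 Capacity exponents

Learning rates are usually stated through the exponent $q(K,\mu)=\inf\{q>0:\operatorname{Tr}T^q<\infty\}$.

**Proposition 10.** *If $p<\infty$, or if $\mu$ is uniform on a compact set of positive Haar measure, then $q(\check K,\mu)=q(K,\mu)$. On the other hand, there are a compact group, a design and a kernel with $p=\infty$ such that $0<q(K,\mu)<q(\check K,\mu)<1$.*

For function-valued outputs, the sign convention in Bochner's theorem can thus change the capacity exponent itself.

## 6. Conclusion

Reversal is invisible in the spectrum of a scalar kernel. For OVKs it behaves like the passage from sums to differences, and it obeys analogues of Ruzsa's inequalities. Its worst effect on the effective dimension is now known exactly in terms of $p$ and of $N$.

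Three gaps remain:

- On convex bodies, our two bounds differ by a factor of order $\sqrt d$.
- We do not know the best exponent in Theorem 4. The sets of Hennecart et al. (1999) show that it exceeds $1.27$.
- We do not know the best factor in Corollary 7. It exceeds $1.09$, as Example 1 shows with $w=\mu$ uniform on a Sidon set of ten integers.

## Appendix A. Reminder on entropy

Random unit vectors satisfy
$$H(a)\le H(a\otimes b), \tag{3}$$
$$H(a\otimes b\otimes c)+H(c)\le H(a\otimes c)+H(b\otimes c). \tag{4}$$
Inequality (3) is monotonicity for separable matrices (Nielsen and Kempe, 2001). Inequality (4) is strong subadditivity (Lieb and Ruskai, 1973).

We also use *typicality* (Schumacher, 1995), which is the weak law of large numbers applied to eigenvalues. Let $\sigma\succeq0$ have trace one and entropy $h$, and fix $\epsilon>0$. Then the eigenvalues of $\sigma^{\otimes n}$ outside $[e^{-n(h+\epsilon)},e^{-n(h-\epsilon)}]$ have total sum $o(1)$.

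## Appendix B. Proofs

### B.1 Three lemmas

Put $\varphi(t)=t/(t+\lambda)$. By the min-max principle, $\operatorname{Tr}\varphi$ is monotone on nonnegative trace class operators.

**Lemma 11.** *If $C=\int C_s\,dm(s)$ is trace class, with $m$ a positive measure and $0\preceq C_s\preceq C$, then $\operatorname{Tr}\varphi(C)\le\int\operatorname{Tr}\varphi(C_s)\,dm(s)$.*

**Proof.** We have $\operatorname{Tr}\varphi(C)=\int\operatorname{Tr}[C_s(C+\lambda)^{-1}]\,dm(s)$ and $(C+\lambda)^{-1}\preceq(C_s+\lambda)^{-1}$. ∎

The second lemma is Petridis's argument, in a linear form similar to that of Lecouvey (2014). Products of spaces denote linear spans of products.

**Lemma 12.** *Let $\mathcal V$ be a finite-dimensional space of commuting operators on a vector space. Let $Z$ be a finite-dimensional subspace, and put $r=\dim\mathcal VZ$. For each $t>0$ there is a subspace $Z_t\subseteq Z$ with*
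$$\dim Z-\dim Z_t\le r/t,\qquad\dim\mathcal V^2Z_t\le tr.$$

**Proof.** Let $Z_t$ maximize $t\dim Z'-\dim\mathcal VZ'$ over subspaces $Z'\subseteq Z$. Comparison with $Z'=Z$ gives the first bound.

Let $v_1,\dots,v_m$ span $\mathcal V$. Put $F_i=\sum_{j\le i}v_jZ_t$ and $Z^i=\{z\in Z_t:v_iz\in F_{i-1}\}$. By commutativity, $\mathcal VF_i=\mathcal VF_{i-1}+v_i\mathcal VZ_t$ and $v_i\mathcal VZ^i\subseteq\mathcal VF_{i-1}$. Using maximality in the second step,
$$
\begin{aligned}
\dim\mathcal VF_i-\dim\mathcal VF_{i-1}&\le\dim\mathcal VZ_t-\dim\mathcal VZ^i\\
&\le t(\dim Z_t-\dim Z^i)=t(\dim F_i-\dim F_{i-1}).
\end{aligned}
$$
Sum over $i$, and note that $F_m=\mathcal VZ_t\subseteq\mathcal VZ$. ∎

For the third lemma, define a linear map by
$$J(a\otimes c\otimes b\otimes c')=(c^{\mathsf T}c')\,a\otimes b .$$
For $\Sigma_1\succeq0$ on $\mathcal A\otimes\mathcal C$ and $\Sigma_2\succeq0$ on $\mathcal B\otimes\mathcal C$, put $\Sigma_1\diamond\Sigma_2=J(\Sigma_1\otimes\bar\Sigma_2)J^*$.

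**Lemma 13.** *Suppose $xx^*\preceq\Sigma_1$ and $yy^*\preceq\Sigma_2$, and let $w=J(x\otimes\bar y)$. Then $\|w\|\le\|x\|\|y\|$ and $ww^*\preceq\Sigma_1\diamond\Sigma_2$. Moreover,*
$$\operatorname{Tr}(\Sigma_1\diamond\Sigma_2)=\operatorname{Tr}\big[(\operatorname{Tr}_{\mathcal A}\Sigma_1)(\operatorname{Tr}_{\mathcal B}\Sigma_2)\big].$$
*If $x=a\otimes c$ and $y=b\otimes c$, then $w=\|c\|^2\,a\otimes\bar b$.*

**Proof.** View $x$ and $y$ as matrices with columns indexed by a basis of $\mathcal C$. Then $w$ is the product of the first with the adjoint of the second, which gives the norm bound and the last claim.

Entrywise conjugation, tensor products of nonnegative matrices and the map $M\mapsto JMJ^*$ all preserve the Loewner order. This gives the domination.

Finally, $J$ applies $\psi^*$ to the two copies of $\mathcal C$, where $\psi=\sum_ie_i\otimes e_i$. For Hermitian $M$ and $M'$ we have $\psi^*(M\otimes\bar M')\psi=\operatorname{Tr}MM'$, which gives the tr'ace formula. ∎

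### B.2 Sum-difference inequalities

#### B.2.1 Proof of Theorem 4

In (1), take $\rho$ to be the Lebesgue measure. Realize $K$ in $L^2(\mathbb R^d;\mathcal Y)$ by $\Phi y=A(\cdot)^{1/2}y$, with $U_x$ the multiplication by $e^{i\langle x,\cdot\rangle}$. Let $X$ be the support of $\mu$. Put $Z=\operatorname{ran}\Phi$ and $\mathcal V=\operatorname{span}\{U_x:x\in X\}$. Then $\dim Z=p_0$ and $\dim\mathcal VZ=r$.

For $t>r/p_0$, the space $Z_t$ of Lemma 12 contains some $u\ne0$. A nonzero finite sum of exponentials vanishes only on a null set. So the vectors $U_su$, for $s\in X+X$, are linearly independent, and $|X+X|\le tr$. Letting $t$ decrease to $r/p_0$ gives $|X+X|\le r^2/p_0$.

Ranks do not depend on the weights, so we may take $\mu$ uniform. The proof of Theorem 8 uses only Lemma 11, and its item 3 with $\lambda\to0$ gives
$$\check r\le\frac{|X+X|}{N}\,r\le\frac{r^3}{Np_0}.$$
Multiplying by the trivial bound $\check r\le Np_0$ yields $\check r^2\le r^3$. ∎

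#### B.2.2 Proof of Theorem 5

Normalize $\operatorname{Tr}T=1$. By Carathéodory's theorem, $T=\mathbf E\,aa^*\otimes bb^*$ on a finite probability space $\Omega$ in which every point has positive mass. Replace $\mathcal A$ by the span of the $a_\omega$. Put $v=a\otimes\bar b$, so that $\check T=\mathbf E\,vv^*$. We construct a matrix of small trace that dominates every $v_\omega v_\omega^*$.

*Step 1: a partition of $\Omega$.* Let $\mathcal V,Z\subseteq\mathbb C^\Omega$ be spanned by the coordinates of $a$ and of $b$ respectively, and let $\mathcal V$ act by multiplication. Then $\dim\mathcal VZ=r$. A generic element of $\mathcal V$ vanishes nowhere, so $\dim Z\le r$.

Apply Lemma 12 with $t=2^k$, for $0\le k\le L=\lfloor\log_2r\rfloor+1$. Since $2^L>r$, we have $Z_{2^L}=Z$. Assign $\omega$ to $\Omega_k$ if $k$ is the least index for which some element of $Z_{2^k}$ is nonzero at $\omega$. We claim that
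$$\dim\operatorname{span}_{\omega\in\Omega_k}(a_\omega\otimes a_\omega)\le2^kr,\qquad\dim\operatorname{span}_{\omega\in\Omega_k}(b_\omega)\le2^{1-k}r. \tag{5}$$

A generic element of $Z_{2^k}$ has no zero on $\Omega_k$. Hence the restriction of $\mathcal V^2$ to $\Omega_k$ has dimension at most $\dim\mathcal V^2Z_{2^k}$, which gives the first bound. For $k\ge1$, the second bound holds because $Z_{2^{k-1}}$ vanishes on $\Omega_k$. For $k=0$, it follows from $\dim Z\le r$.

*Step 2: two dominations.* Let $P$ be the orthogonal projection onto the range of $T$, and let $M=\operatorname{Tr}_{\mathcal B}P$. Since $aa^*\otimes bb^*\preceq P$, we have $aa^*\preceq M$ for every $\omega$. So $M$ is invertible, and $\operatorname{Tr}M=r$. Put $c=M^{-1/2}a$ and $\alpha=\|c\|^2$.

Let $Q_k$ be the orthogonal projection onto the span of the $b_\omega$ with $\omega\in\Omega_k$. From $cc^*\preceq\alpha I$ we get $aa^*\preceq\alpha M$. So on $\Omega_k$,
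$$vv^*\preceq\alpha\,M\otimes\bar Q_k,\qquad\operatorname{Tr}(M\otimes\bar Q_k)\le2^{1-k}r^2. \tag{6}$$

Let $R_k$ be the orthogonal projection onto the span of the $a_\omega\otimes c_\omega$ with $\omega\in\Omega_k$. By (5), its rank is at most $2^kr$. Let $P'$ be the matrix $(M^{-1/2}\otimes I)P(M^{-1/2}\otimes I)$ with its two tensor factors exchanged. On $\Omega_k$,
$$aa^*\otimes cc^*\preceq\alpha R_k,\qquad bb^*\otimes cc^*\preceq P',\qquad\operatorname{Tr}_{\mathcal B}P'=I.$$
Lemma 13 gives $\alpha^2vv^*\preceq\alpha\,R_k\diamond P'$. Therefore
$$vv^*\preceq\alpha^{-1}R_k\diamond P',\qquad\operatorname{Tr}(R_k\diamond P')=\operatorname{Tr}R_k\le2^kr. \tag{7}$$

*Step 3: balancing.* Put $s_k=2^kr^{-1/2}$ and
$$\Sigma=\sum_{k=0}^L\big(s_k\,M\otimes\bar Q_k+s_k^{-1}R_k\diamond P'\big).$$
On $\Omega_k$, use (6) where $\alpha\le s_k$ and (7) elsewhere. This shows that $vv^*\preceq\Sigma$ on all of $\Omega$. Also, $\operatorname{Tr}\Sigma\le3(L+1)r^{3/2}$.

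Restrict all matrices to the range of $\Sigma$. There $v^*\Sigma^{-1}v\le1$, so the Cauchy–Schwarz inequality gives
$$\big(\operatorname{Tr}\check T^{1/2}\big)^2\le\operatorname{Tr}(\check T\Sigma^{-1})\operatorname{Tr}\Sigma\le3(\log_2r+2)\,r^{3/2}.$$
Apply this bound to $T^{\otimes n}$, which is separable, has rank $r^n$, and has partial transpose $\check T^{\otimes n}$. Taking $n$th roots and letting $n\to\infty$ proves the inequality.

For the last claim, let $\check\lambda_1\ge\check\lambda_2\ge\cdots$ be the eigenvalues of $\check T$. Then
$$\sum_{j>m}\check\lambda_j\le\frac1m\Big(\sum_{j\le m}\check\lambda_j^{1/2}\Big)\Big(\sum_{j>m}\check\lambda_j^{1/2}\Big)\le\frac{r^{3/2}}{4m}.\qquad∎$$

#### B.2.3 Proof of Theorem 6

Let $h_1,h_2,h_3,h_4$ be the entropies of $a\otimes c$, $b\otimes c$, $c$ and $a\otimes\bar b$. Take $n$ independent copies of the triple $(a,b,c)$. From now on, $a,b,c$ denote the tensor products of these copies. Let $\sigma_1,\dots,\sigma_4$ be the second moment matrices of the four corresponding vectors. Up to the order of the factors, they are $n$th tensor powers.

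Fix $\epsilon>0$. Let $P_i$ be the spectral projection of $\sigma_i$ for the interval $[e^{-n(h_i+\epsilon)},e^{-n(h_i-\epsilon)}]$. By typicality, $\operatorname{Tr}P_i\sigma_i\to1$. Define
$$x=(I\otimes P_3)P_1(a\otimes c),\qquad y=(I\otimes P_3)P_2(b\otimes c),\qquad w=J(x\otimes\bar y).$$
Both $x$ and $y$ have norm at most one. Also,
$$\|x-a\otimes c\|\le\|(I-P_1)(a\otimes c)\|+\|(I-P_3)c\|,$$
which tends to zero in mean square. The same holds for $y-b\otimes c$. By Lemma 13,
$$\mathbf E\,\|w-a\otimes\bar b\|^2\to0. \tag{8}$$

For $i=1,2$, put $\Sigma_i=(I\otimes P_3)P_i(I\otimes P_3)$. Then $xx^*\preceq\Sigma_1$ and $yy^*\preceq\Sigma_2$. Since $P_i\preceq e^{n(h_i+\epsilon)}\sigma_i$, the partial trace of $\Sigma_i$ over its first factor is at most $e^{n(h_i+\epsilon)}P_3\sigma_3$. By Lemma 13, the matrix $\Sigma=\Sigma_1\diamond\Sigma_2$ dominates $ww^*$, and
$$\operatorname{Tr}\Sigma\le e^{n(h_1+h_2+2\epsilon)}\operatorname{Tr}(P_3\sigma_3^2)\le e^{n(h_1+h_2-h_3+3\epsilon)}.$$

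Let $Q$ be the spectral projection of $\Sigma$ for $[1/4,\infty)$. Its rank is at most $4\operatorname{Tr}\Sigma$. Since $ww^*\preceq\Sigma$, we have $\|(I-Q)w\|^2\le1/4$. Combining this with (8),
$$\operatorname{Tr}Q\sigma_4=1-\mathbf E\,\|(I-Q)(a\otimes\bar b)\|^2\ge\tfrac34-o(1).$$
On the other hand, typicality of $\sigma_4$ gives
$$\operatorname{Tr}Q\sigma_4\le e^{-n(h_4-\epsilon)}\operatorname{rank}Q+o(1)\le4e^{n(h_1+h_2-h_3-h_4+4\epsilon)}+o(1).$$
Hence $h_3+h_4\le h_1+h_2+4\epsilon$. Let $\epsilon\to0$. ∎

#### B.2.4 Proof of Corollary 7

Write $T/\operatorname{Tr}T=\mathbf E\,aa^*\otimes bb^*$. For a kernel, the partial traces of $T$ are $K_0(0)$ and $G$. Put $f_{ij}=H(a^{\otimes i}\otimes b^{\otimes j})$ and $h=H(\check T)$, so that $f_{11}=H(T)$. Theorem 6 with $c=a^{\otimes i}\otimes b^{\otimes j}$ reads
$$h\le f_{i+1,j}+f_{i,j+1}-f_{ij}. \tag{9}$$
By (3) and (4), $f$ is nondecreasing and concave in each index. Thus $f_{02}\le f_{12}\le2f_{11}-f_{10}$. Together with (9) at $(0,1)$, this proves the first statement.

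The symmetric array $g_{ij}=(f_{ij}+f_{ji})/2$ is also nondecreasing and concave in each index, and it also satisfies (9). At $(0,0)$, $(1,0)$ and $(2,0)$ we obtain
$$h\le2g_{10},\qquad h\le g_{20}+g_{11}-g_{10},\qquad h\le g_{30}+g_{21}-g_{20}. \tag{10}$$
Moreover,
$$g_{30}\le g_{32}=g_{23}\le3g_{21}-2g_{20},\qquad g_{21}\le2g_{11}-g_{10}.$$
The third inequality in (10) therefore gives $h\le8g_{11}-4g_{10}-3g_{20}$. Add to this $3$ times the second inequality and $7/2$ times the first. The result is $\frac{15}2h\le11g_{11}$. Exchanging $T$ and $\check T$ gives the lower bound. ∎

### B.3 Effective dimension

#### B.3.1 Proof of Theorem 8

*Item 1.* For $y$ in an orthonormal basis of $\mathcal Y$, put $C^y_\nu=\int(\Phi_xy)(\Phi_xy)^*\,d\nu(x)$, so that $C_\nu=\sum_yC_\nu^y$. The reversal of the scalar kernel $\langle y,Ky\rangle$ is its complex conjugate. Hence $C^y_{\check\mu}$ and $C^y_\mu$ have the same nonzero eigenvalues. By Lemma 11,
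$$\check{\mathcal N}\le\sum_y\operatorname{Tr}\varphi(C^y_{\check\mu})=\sum_y\operatorname{Tr}\varphi(C^y_\mu)\le p\,\mathcal N.$$

*Items 2 and 3.* We use the standard device of fractional covering by translates. Suppose that $\check\mu=\int\nu_s\,dm(s)$, where each $\nu_s$ is dominated both by $\check\mu$ and by a translate of $\mu$. Translating $\nu$ conjugates $C_\nu$ by a unitary operator. So Lemma 11 and monotonicity bound $\check{\mathcal N}/\mathcal N$ by the total mass of $m$.

For item 2, take the measures $(\delta_{-x_i}+\delta_{-x_j})/N$ with $i<j$, each with weight $1/(N-1)$. After translation by $x_i+x_j$, such a measure is dominated by $\mu$. The total weight is $N/2$.

For item 3, let $\nu_s$ be the restriction of $\check\mu$ to $X-s$, and let $m$ be the measure $|\cdot|/|X|$ on $X+X$. For $x\in X$, the point $-x$ lies in $X-s$ exactly when $s\in x+X$. This set has $m$-measure one, so $\int\nu_s\,dm=\check\mu$. ∎

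#### B.3.2 Proof of Theorem 9, item 1

Identify finitely supported sequences on $\mathbb Z^n$ with Laurent polynomials in $z_1,\dots,z_n$, and let $U_x$ be the multiplication by $z^x$. Define
$$\Phi e_j=(z_1+\dots+z_n)^j,\qquad 0\le j<p.$$
Take the design $X=\{x\in\mathbb Z_{\ge0}^n:\sum_ix_i\le k\}$. The corresponding monomials span the space $\mathcal P_k$ of polynomials of degree at most $k$, of dimension $N=\binom{k+n}n$. Then
$$r\le\dim\mathcal P_{k+p-1}\le N(1+n/k)^{p-1}.$$

Put $u=\sum_iz_i^{-1}$ and $F_j=\sum_{l\le j}u^l\mathcal P_k$. Inverting all the variables shows that $\check r=\dim F_{p-1}$.

Along $z_i=0$, the function $u^j$ has a pole of order exactly $j$, while elements of $F_{j-1}$ have poles of order at most $j-1$. So if $f\in\mathcal P_k$ and $u^jf\in F_{j-1}$, then $z_1\cdots z_n$ divides $f$. For $k\ge n$, the multiples of $z_1\cdots z_n$ in $\mathcal P_k$ form a space of dimension $\binom kn\le N(1+n/k)^{-n}$. Hence
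$$\check r\ge pN\big(1-(1+n/k)^{-n}\big).$$
Take $n=m^2$ and $k=m^3$. Then $\check r/r\to p$ as $m\to\infty$. For each $m$, the ratio $\check{\mathcal N}/\mathcal N$ tends to $\check r/r$ as $\lambda\to0$. ∎

#### B.3.3 Proof of Theorem 9, items 2 and 3

The next lemma turns an arbitrary matrix field into a shift-invariant kernel. Its limit formula is of the type found by Kac et al. (1953).

**Lemma 14.** *Let $\mu$ have compact support in $\mathbb R^d$. Let $\Pi$ be a bounded, measurable, compactly supported field of real positive semi-definite matrices, not almost everywhere zero. Then the supremum in Theorem 9 for this design is at least*
$$\int\operatorname{rank}(\check\mu*\Pi)(t)\,dt\ \Big/\int\operatorname{rank}(\mu*\Pi)(t)\,dt.$$

**Proof.** Let $\Pi$ act by multiplication on real vector-valued $L^2(\mathbb R^d)$, and let $(U_xf)(t)=f(t-x)$. Let $Q$ be the projection onto the frequencies in $B=[-\pi m,\pi m]^d$, and put $\Phi=Q\Pi^{1/2}$. Then $\|\Phi\|_2^2=m^d\int\operatorname{Tr}\Pi$ is finite. Since $Q$ commutes with translations, $C_\mu=QMQ$ with $M=\mu*\Pi$.

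From $\varphi(M)(M+\lambda)=M$ we obtain
$$\varphi(QMQ)-Q\varphi(M)Q=Q\varphi(M)\,(I-Q)MQ\,(QMQ+\lambda)^{-1}. \tag{11}$$
We have $\|Q\varphi(M)\|_2^2=O(m^d)$. By Plancherel's theorem and dominated convergence,
$$\|(I-Q)MQ\|_2^2=c_d\int\|\widehat M(\xi)\|_2^2\;|B\setminus(B-\xi)|\,d\xi=o(m^d).$$
So (11) has trace $o(m^d)$. Since $\operatorname{Tr}[Q\varphi(M)Q]=m^d\int\operatorname{Tr}\varphi(M(t))\,dt$, it follows that
$$\lim_{\lambda\to0}\lim_{m\to\infty}m^{-d}\mathcal N(\lambda)=\int\operatorname{rank}M(t)\,dt .$$
The same argument applies to $\check\mu$.

Finally, fix $m$ and $\lambda$. Approximate $\Phi$ in Hilbert–Schmidt norm by finite-rank operators whose ranges consist of real, smooth, compactly supported functions. These define real matrix-valued kernels with compactly supported signature. The operators $C_\mu$ and $C_{\check\mu}$ converge in trace norm, so both effective dimensions converge. ∎

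Fix $1\le j\le d$. Choose affine functions $\ell_1,\dots,\ell_d$ on $\mathbb R^j$ such that any $j$ of them form a coordinate system and no $j+1$ of them have a common zero. For $n\in\mathbb Z^d$, let $v_n$ be the rational function $\prod_i\ell_i^{n_i}$. The quantity
$$\operatorname{rk}(S)=\dim\operatorname{span}\{v_n:n\in S\}$$
is invariant under translations of $S$. Put $D_k=\{n\in\mathbb Z_{\ge0}^d:\sum_in_i\le k\}$. We claim that
$$\operatorname{rk}(D_k)\le\binom{k+j}j,\qquad\operatorname{rk}(-D_k)\ge\binom dj\binom kj. \tag{12}$$

The first bound counts polynomials of degree at most $k$ in $j$ variables. For the second, consider the functions $\prod_{i\in I}\ell_i^{-n_i}$ with $|I|=j$, all $n_i\ge1$ and $\sum_i n_i\le k$. There are $\binom dj\binom kj$ of them.

Fix $I$, and expand all these functions at the common zero of $(\ell_i)_{i\in I}$, using the $\ell_i$ with $i\in I$ as coordinates. The other $\ell_i$ do not vanish there. So Laurent monomials whose exponents are all negative come only from the functions indexed by $I$, and each of those is a different such monomial. This proves linear independence, and hence (12).

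Give the span of $\{v_n:n\in\{0,\dots,L-1\}^d\}$ any Euclidean structure. Define
$$\Pi(-t)=v_{\lfloor t\rfloor}v_{\lfloor t\rfloor}^{\mathsf T}\quad\text{for }t\in[0,L)^d,$$
and set $\Pi=0$ elsewhere. Then $(\mu*\Pi)(-t)$ averages the matrices $v_nv_n^{\mathsf T}$ over $n=\lfloor t+x\rfloor$, and $(\check\mu*\Pi)(-t)$ averages them over $n=\lfloor t-x\rfloor$. The boundary of the cube affects only a set of $t$ of volume $O(L^{d-1})$, on which the ranks are bounded independently of $L$. It is therefore negligible as $L\to\infty$.

*Item 2.* Take $d=N-1$, $j=1$, and $\mu$ uniform on $D_1$. Away from the boundary, the two ranks are $\operatorname{rk}(D_1)=2$ and $\operatorname{rk}(-D_1)=N$. The second value holds because $1,1/\ell_1,\dots,1/\ell_d$ are linearly independent. Lemma 14 gives the lower bound $N/2$.

*Item 3.* Take $\mu$ uniform on $\{x\ge0:\sum_ix_i\le k\}$. Then $\lfloor t+x\rfloor-\lfloor t\rfloor\in D_{k+d}$. If $t$ has no integer coordinate, $\lfloor t\rfloor-\lfloor t-x\rfloor$ takes each value in $D_{k-d}$ with positive probability. By Lemma 14 and (12), the supremum is at least
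$$\binom dj\binom{k-d}j\Big/\binom{k+d+j}j.$$
All simplices are affinely equivalent, so the supremum does not depend on $k$. Take $j=\lceil d/2\rceil$ and let $k\to\infty$. ∎

### B.4 Learning: proof of Proposition 10

For $0<q<1$,
$$\operatorname{Tr}T^q=\frac{\sin\pi q}{\pi}\int_0^\infty\mathcal N(\lambda)\,\lambda^{q-1}\,d\lambda .$$
The first statement therefore follows from Theorem 8.

For the second, let $K^{(1)}$ be the kernel of Example 1 on $\mathbb Z/7\mathbb Z$, with $w$ uniform on $\{0,1,3\}$. On $(\mathbb Z/7\mathbb Z)^{\mathbb N}$, take $\mu=w^{\otimes\mathbb N}$ and
$$K(x,z)=\bigoplus_{n\ge1}2^{-n}\bigotimes_{i\le n}K^{(1)}(x_i,z_i).$$
The measure $w*w$ has three atoms of mass $1/9$ and three of mass $2/9$. The measure $w*\check w$ has six atoms of mass $1/9$ and one of mass $1/3$. Hence
$$\operatorname{Tr}T^q=\sum_{n\ge1}\Big(\frac{3+3\cdot2^q}{18^q}\Big)^n,\qquad\operatorname{Tr}\check T^q=\sum_{n\ge1}\Big(\frac{6+3^q}{18^q}\Big)^n.$$
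Both ratios decrease strictly in $q$, exceed $1$ at $q=0$, and equal $1/2$ at $q=1$.

The difference of the numerators is $3+3^q-3\cdot2^q$. As a sum of three exponentials it has at most two zeros, and these are $q=1$ and $q=2$. It is positive at $q=0$, and hence on $[0,1)$. The second ratio therefore crosses $1$ strictly later than the first. ∎
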